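# The Price of Nodal Capacity Limits in Transport Scheduling with Coupled Departure–Arrival Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal transport along a line graph when a timetable prescribes the departure and arrival time of every particle and each intermediate node limits the flow rate. Even if all nodes can carry the peak departure and arrival rates, overtaking can make the limits bind. We ask how much they can then cost. With $n$ intermediate nodes, placed anywhere, we prove that they raise the minimal kinetic energy by at most the factor $2(n+1)/(n+2)$, so they never double it. The factor $4/3$ for one node is best possible. For the mean peak speed, the best factor is $2$. For arbitrary timetables, we find the capacity threshold for finite energy and give an explicit two-sided cost estimate when the smallest capacity occurs at two nodes. We also show that, up to a universal factor, only the corners of the concave envelope of the headways matter. The proofs rest on an exact way to divide the spare time of each trip among the edges, and on a Hardy inequality for this spare time.

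**Keywords:** Optimal transport, departure–arrival constraint, flow-rate constraint, node aggregation, Hardy inequality

## 1 Introduction

Optimal transport with flow-rate constraints describes mass that must pass through gates, stations or junctions of limited throughput. Stephanovitch, Dong and Georgiou [14] treated a single toll. In [5], the same authors made the crossing times into marginals of a Kantorovich problem. Dong, Johansson and Karlsson [4] carried this formulation to networks with departure–arrival (DA) constraints. These constraints are *independent* when only the departure and arrival profiles are given, and *coupled* when their joint law, a timetable, is given.

For the coupled problem with one intermediate node, [4, Theorem 3] asserts existence when the capacity is sufficiently large. That work then studies uniqueness and computation. It does not say how large the capacity must be, or estimate the optimal cost.

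Suppose that every node on a line can carry the peak departure rate and the peak arrival rate. Under independent DA constraints, the capacities then have no effect (Remark 3). Under coupled constraints they can have one. If the particle leaving at time $-y$ must arrive at time $y$, then at constant speed all particles reach the midpoint at once. Some must hurry and wait, and every further node is a further constraint on how they do so.

*How much energy can this cost? Does the cost stay bounded as nodes are added?* We answer these questions in two settings, with capacities constant in time.

i) *Terminal rates within capacity.* With $n$ intermediate nodes, the optimal cost is at most $2(n+1)/(n+2)$ times the free-flow cost (Theorem 3). If the terminal rates use only a fraction $\eta$ of the capacity, a single node at the midpoint costs at most the factor $4/(4-\eta^2)$ (Theorem 2). On any line, the mean peak speed need rise by at most the factor $2/(2-\eta)$. These last two constants are sharp (Proposition 3).

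ii) *Arbitrary timetables.* We find the exact threshold for a solution of finite cost (Theorem 1). When the smallest capacity occurs at two nodes, one explicit integral bounds the cost on both sides (Theorem 4). All nodes other than the corners of a concave envelope can be removed at the expense of a universal factor (Theorem 5).

The main object is the *float* of a trip. In the first setting, this is its duration minus the time a node needs to serve all the mass that overtakes it. We show that the floats of all trips can be divided among the edges simultaneously, in any prescribed proportions. An individual float can be arbitrarily small compared with the duration, but we prove that its reciprocal is controlled on average.

Several ingredients have antecedents. The window condition for feasibility at one node is Horn's [7]. For finitely many vehicles, the float is a Lehmer-type code. Such codes underlie the enumeration of juggling patterns [2, 6] and the canonical factorizations of affine permutations [3], which are close in spirit to Lemma 2. Lemma 3 is a relative of the average theorem of juggling [2]. The step from it to Proposition 2 is the argument for Hardy's inequality with exponent $-1$; see Knopp [8].

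If node position and time exchange roles, a schedule resembles a one-dimensional generalized incompressible flow [1, 9]. Our bound then plays the part of Shnirelman's inequality [12], obtained with exponent one in dimensions at least three by Schiffer and Zizza [11]. Those estimates control large displacements. The present cost is singular at small increments, so they do not apply to it.

Section 2 fixes notation, and Section 3 constructs the schedules. Sections 4 and 5 treat settings i) and ii). Section 6 gives the extremal examples, and Section 7 records what remains open.

## 2 Problem setup and background

### 2.1 Coupled DA constraints on a line graph

Consider the line graph $\{v_0,\dots,v_N\}$ with $n=N-1\ge1$ intermediate nodes and edge weights $w_\ell>0$. After multiplying the cost by a constant, we may assume that the *lengths* $q_\ell:=\sqrt{w_\ell}$ sum to one. Node $v_\ell$ then sits at position $x_\ell:=q_1+\dots+q_\ell$.

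A *trip* is a pair $(s,t)$ with $s\le t$, and its duration is $D:=t-s$. A *timetable* is a nonzero, finite, compactly supported measure $\mu$ on the set of trips. We leave the total mass free, since masses and capacities can be rescaled together. A time variable has *rate at most $r$* if its marginal is bounded by $r$ times Lebesgue measure. We set $1/0=\infty$. The following is Problem 2′ of [4].

**Problem 1** (***Coupled DA on a line graph***). *Let $\mu$ be a timetable and let $r_1,\dots,r_n\in(0,\infty)$. A schedule is a measure $\pi$ on $\{t_0\le\dots\le t_N\}$ such that $(t_0,t_N)$ has law $\mu$ and $t_\ell$ has rate at most $r_\ell$ for $1\le\ell\le n$. Minimize $\int c\,d\pi$ over schedules, where*
$$
c:=\sum_{\ell=1}^N\frac{q_\ell^2}{\tau_\ell},\qquad \tau_\ell:=t_\ell-t_{\ell-1}.
$$

We write $C=C(\mu)$ for the infimum, with $C=\infty$ if there is no schedule. The schedules form a weakly compact set and $c$ is lower semicontinuous, so a finite infimum is attained.

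The speed on edge $\ell$ is $q_\ell/\tau_\ell$, and $c$ is the time integral of the squared speed. The Cauchy–Schwarz inequality and $\sum q_\ell=1$ give
$$
\frac1D\ \le\ c\ \le\ \max_\ell\frac{q_\ell}{\tau_\ell}. \tag{1}
$$
Both are equalities at constant speed. Hence the optimal cost without capacities is the *free-flow cost*
$$
C_0=C_0(\mu):=\int\frac{d\mu}{D}\ \le\ C .
$$

### 2.2 Slack and float

For a window $[a,b]$, let $\mu[a,b]:=\mu\{(s,t):a\le s,\ t\le b\}$ be the mass of the trips contained in it.

**Definition 1** (***Slack and float***). *At rate $r$, the slack of a window and the float of a trip are*
$$
S_r(a,b):=b-a-\frac{\mu[a,b]}r,\qquad f_r(s,t):=\inf_{a\le s,\ b\ge t}S_r(a,b).
$$

The function $S_r$ is lower semicontinuous and tends to infinity with $b-a$. It follows that $f_r$ is lower semicontinuous too.

**Definition 2** (***Metered timetable***). *A timetable is $r$-metered if both $s$ and $t$ have rate at most $r$.*

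If $t$ has rate at most $r$, then $S_r(a,b)$ is nondecreasing in $b$. If $s$ has rate at most $r$, it is nonincreasing in $a$. For an $r$-metered timetable, $S_r$ is also continuous and vanishes on the diagonal. In that case,
$$
0\le f_r(s,t)=S_r(s,t)=D-\frac{\mu[s,t]}r\le D, \tag{2}
$$
and $\mu[s,t]$ is the mass that overtakes the trip $(s,t)$.

## 3 Splitting the float: construction and existence

We first construct schedules for finitely many vehicles, and then pass to measures.

### 3.1 Finitely many vehicles

Regard the integers as time slots. A *job* is an integer window $[s_i,t_i]$ with $s_i\le t_i$. In a finite family of jobs, the slack of an integer window $[a,b]$ is $b-a+1$ minus the number of jobs it contains. The float $F_i$ is the least slack of a window containing job $i$.

Call the family *separated* if the $s_i$ are distinct and the $t_i$ are distinct. Enlarging a window by one slot then adds at most one job, so
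$$
F_i=t_i-s_i-\#\{j:\ s_j>s_i,\ t_j<t_i\}. \tag{3}
$$

**Lemma 1** (***Separation***). *If all floats are nonnegative, the jobs can be shrunk to a separated family without decreasing any float.*

*Proof.* Suppose that $s_i=s_j=s$ and $t_j\le t_i$, with $i\ne j$. Then $t_i>s$, since otherwise $[s,s]$ would have negative slack. Replace $s_i$ by $s+1$.

The only windows that gain a job are $[s+1,b]$ with $b\ge t_i$. Such a window has one slot fewer than $[s,b]$. It also has at least one job fewer, because it misses $j$. Its new slack is therefore at least the old slack of $[s,b]$, and every job it contains was contained in $[s,b]$. Thus no float decreases.

Equal arrivals are treated symmetrically. Each step reduces $\sum_i(t_i-s_i)$, so the process ends. ∎

**Lemma 2** (***Splitting***). *For a separated family and $\lambda\in[0,1]$, there are distinct integers $u_i\in[s_i,t_i]$ with the following property. Job $i$ has float $\lfloor\lambda F_i\rfloor$ in the family $([u_j,t_j])_j$, and float $F_i-\lfloor\lambda F_i\rfloor$ in the family $([s_j,u_j])_j$.*

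*Proof.* Number the jobs so that $t_1<t_2<\cdots$. Put $\psi(z)=\lfloor\lambda z\rfloor$, which is nondecreasing and $1$-Lipschitz on the integers. By (3), $s_i$ is the $(F_i+1)$-th largest element of
$$
\{x\in\mathbb Z:x\le t_i\}\setminus\{s_1,\dots,s_{i-1}\}.
$$
Define $u_i$ recursively as the $(\psi(F_i)+1)$-th largest element of
$$
\{x\in\mathbb Z:x\le t_i\}\setminus\{u_1,\dots,u_{i-1}\}.
$$
The $u_i$ are distinct, and $[u_i,t_i]$ has float $\psi(F_i)$. We claim that
$$
j<i\ \text{ and }\ s_j<s_i\quad\Longrightarrow\quad u_j<u_i. \tag{4}
$$

Fix $j$. For $i\ge j$, let $y_i$ count the integers in $(s_j,t_i]\setminus\{s_1,\dots,s_i\}$, and let $y_i'$ count those in $(u_j,t_i]\setminus\{u_1,\dots,u_i\}$. We prove (4) together with $y_i'\ge\psi(y_i)$, by induction on $i$. Initially $y_j=F_j$ and $y_j'=\psi(F_j)$.

For $i>j$, put
$$
g=t_i-t_{i-1}\ge1,\qquad z=y_{i-1}+g,\qquad z'=y_{i-1}'+g.
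$$
The numbers $z$ and $z'$ count the slots above $s_j$ and $u_j$ that are available to job $i$. Hence $s_i>s_j$ exactly when $F_i<z$, and $u_i>u_j$ exactly when $\psi(F_i)<z'$. The induction hypothesis gives
$$
z'\ge\psi(y_{i-1})+g\ge\psi(z-1)+1\ge\psi(z).
$$

- If $s_i>s_j$, then $\psi(F_i)\le\psi(z-1)<z'$. So $u_i>u_j$, and $y_i'=z'-1\ge\psi(z-1)=\psi(y_i)$.
- If $s_i<s_j$, then $F_i\ge z=y_i$. Either $u_i<u_j$ and $y_i'=z'\ge\psi(y_i)$, or $u_i>u_j$ and $y_i'=z'-1\ge\psi(F_i)\ge\psi(y_i)$.

This proves (4), which says that no pair of jobs changes order twice. Consequently, $\{j:s_j>s_i,\ t_j<t_i\}$ is the disjoint union of $\{j:s_j>s_i,\ u_j<u_i\}$ and $\{j:u_j>u_i,\ t_j<t_i\}$. Subtracting (3) for $[u_i,t_i]$ from (3) for $[s_i,t_i]$ yields
$$
u_i-s_i-\#\{j:s_j>s_i,\ u_j<u_i\}=F_i-\psi(F_i)\ge0.
$$
Thus $u_i\ge s_i$, and the first leg has the stated float. ∎

### 3.2 Passage to measures

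**Proposition 1** (***Division of the float***). *Let $\mu$ be a timetable with $S_r\ge0$ on all windows. Let $N\ge 1$, and let $q_1,\dots,q_N>0$ sum to one.*

*(a) There is a joint law of $(s,t,u_0,\dots,u_N)$ under which $(s,t)$ has law $\mu$, every $u_\ell$ has rate at most $r$, and almost everywhere*
$$
s\le u_0,\qquad u_N\le t,\qquad u_\ell-u_{\ell-1}\ge q_\ell f_r(s,t)\quad(1\le\ell\le N). \tag{5}
$$

*(b) If $\mu$ is $r$-metered, we may also require that $u_0=s$ and $u_N=t$, and that the trip $(u_{\ell-1},u_\ell)$ have float exactly $q_\ell f_r(s,t)$ in the timetable formed by these trips.*

*Proof.* Dividing $\mu$ by $r$, we take $r=1$. Let $k$ be a large integer and $\varepsilon=k^{-3}$. Replace the mass in each cell
$$
Q=[a/k,(a+1)/k)\times[b/k,(b+1)/k),\qquad a,b\in\mathbb Z,\ a\le b,
$$
by $\lfloor\mu(Q)/\varepsilon\rfloor$ jobs of mass $\varepsilon$. Label each job with a trip $(s,t)\in Q$. There are $O(k^2)$ cells of positive mass, so the discarded mass is $O(1/k)$.

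For (a), give each job from $Q$ the window $[ak^2,(b+1)k^2]$. An integer window $[A,B]$ contains at most $\mu[\varepsilon A,\varepsilon B]/\varepsilon$ jobs. If it contains job $i$, then $[\varepsilon A,\varepsilon B]$ contains the label of that job. Hence $\varepsilon F_i\ge f_1(s,t)\ge0$.

Apply Lemma 1 to obtain a separated family with floats $F_i'\ge F_i$. Then apply Lemma 2 repeatedly, splitting off the legs $N,N-1,\dots,2$. This gives slots $u_{i,0}\le\dots\le u_{i,N}$, distinct in $i$ at each node. The float of job $i$ on leg $\ell$ differs from $q_\ell F_i'$ by at most $N$. By (3), the duration of a leg is at least its float.

Put mass $\varepsilon$ at $(s,t,\varepsilon u_{i,0},\dots,\varepsilon u_{i,N})$ for each job, and take a weak subsequential limit as $k\to\infty$. Its $(s,t)$-marginal is $\mu$. Before the limit, an interval of length $h$ has $u_\ell$-mass at most $h+\varepsilon$, so the limiting rate is at most one. The inequalities (5) hold up to $O(1/k)$. They pass to the limit because $f_1$ is lower semicontinuous.

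For (b), each row and each column of cells holds at most $k^2$ jobs. We can therefore assign distinct departure slots in $[ak^2,(a+1)k^2)$ and distinct arrival slots in $[(b+1)k^2,(b+2)k^2)$. This family is already separated, and we split it as before. In the limit, $u_0=s$ and $u_N=t$.

Up to a reflection, window masses are bivariate distribution functions. Their limits, for each leg and for the whole trip, are continuous because of the rate bounds. They therefore converge uniformly. By (2) and (3), the relation between the discrete floats passes to the limit as the stated identity. This identity implies (5). ∎

### 3.3 Feasibility and existence

From now on, $r:=\min_\ell r_\ell$ and $f:=f_r$. If $S_r\ge0$, the law of $(s,u_1,\dots,u_n,t)$ in Proposition 1 is a schedule in which no particle exceeds the speed $1/f(s,t)$. By (1),
$$
C\le\int\frac{d\mu}f. \tag{6}
$$

**Theorem 1** (***Existence threshold***). *Let $C_0<\infty$ and $r_*:=\sup_{a<b}\mu[a,b]/(b-a)$. Problem 1 has a minimizer of finite cost if and only if $r>r_*$. In that case, $C\le C_0/(1-r_*/r)$.*

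*Proof.* If $r>r_*$, then $f\ge(1-r_*/r)D$, and (6) applies.

For the converse, note that
$$
\frac{\mu[a,b]}{b-a}\le\int_{\{D\le b-a\}}\frac{d\mu}D,
$$
which tends to zero with $b-a$. The left side is upper semicontinuous, and it suffices to consider windows in a fixed compact interval. So $r_*$ is attained by some window $[a,b]$.

If $r<r_*$, the trips in $[a,b]$ cannot all pass a node $v_\ell$ of capacity $r$. If $r=r_*$, they must cross $v_\ell$ at rate exactly $r$ throughout $[a,b]$. Since they satisfy $\tau_\ell\le t_\ell-a$, their cost is at least $rq_\ell^2\int_a^b du/(u-a)=\infty$. ∎

## 4 Metered timetables: the price of nodal capacities

The ratio $r_*/r$ can be arbitrarily close to one for an $r$-metered timetable. A uniform bound therefore needs more than Theorem 1.

### 4.1 A Hardy inequality for the float

**Lemma 3** (***Mean duration***). *If $\mu$ is $r$-metered, then for every $\delta>0$,*
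$$
\int_{\{f\le\delta\}}D\,d\mu\le\delta\,\mu\{f\le\delta\}.
$$

*Proof.* Take $r=1$, and let $\nu$ be the restriction of $\mu$ to $\{f\le\delta\}$. For $x\in\mathbb R$, set
$$
P_x=\{s<x,\ t>x+\delta\},\qquad Q_x=\{s\ge x,\ t\le x+\delta\}.
$$
Since $f\le D$, we have $\nu(Q_x)=\mu(Q_x)$. We claim that $\nu(P_x)\le\nu(Q_x)$.

Suppose that $\nu(P_x)>0$. Let $b$ be the supremum of $t$ over $P_x\cap\{f\le\delta\}$, which is finite. Monotonicity and continuity of the slack give $S_1(x,b)\le\delta$, that is,
$$
\mu[x,b]\ge b-x-\delta.
$$
The trips arriving in $(x+\delta,b]$ include two disjoint sets: the trips in $P_x\cap\{f\le\delta\}$, and the trips contained in $[x,b]$ that are not in $Q_x$. The bound on the arrival rate gives
$$
\nu(P_x)+\mu[x,b]-\mu(Q_x)\le b-x-\delta.
$$
The two inequalities prove the claim. Integrating it in $x$ gives $\int(D-\delta)_+\,d\nu\le\int(\delta-D)_+\,d\nu$, which is the assertion. ∎

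**Proposition 2** (***Hardy inequality***). *If $\mu$ is $r$-metered and $C_0<\infty$, then*
$$
\int\frac{d\mu}f\le2C_0\qquad\text{and}\qquad\int\frac D{f^2}\,d\mu\le2\int\frac{d\mu}f. \tag{7}
$$

*Proof.* Multiply the inequality of Lemma 3 by $2\delta^{-3}$ and integrate over $\delta\ge\varepsilon$. With $g=\max(f,\varepsilon)$, this gives $\int Dg^{-2}d\mu\le2\int g^{-1}d\mu<\infty$. By Cauchy–Schwarz,
$$
\Big(\int\frac{d\mu}g\Big)^2\le C_0\int\frac D{g^2}\,d\mu\le2C_0\int\frac{d\mu}g.
$$
Divide by $\int g^{-1}d\mu$, and let $\varepsilon\downarrow0$ in both estimates. ∎

Now suppose that $\mu$ is $\rho$-metered, where $\rho=\eta r$ and $0<\eta\le1$, and that $C_0<\infty$. Define $\xi\ge0$ by $D=(1+\xi)f_\rho$. Then (2) gives
$$
D-f=\eta\,\xi f_\rho. \tag{8}
$$
Proposition 2 at rate $\rho$ gives $\int(\xi-1)f_\rho^{-1}d\mu\le0$. If $\varphi:[0,\infty)\to[0,\infty)$ is nonincreasing, then $(\xi-1)\varphi(\xi)\le(\xi-1)\varphi(1)$. Therefore
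$$
\int(\xi-1)\varphi(\xi)\,\frac{d\mu}{f_\rho}\le0. \tag{9}
$$

### 4.2 Single intermediate node

**Theorem 2** (***One node at the midpoint***). *Let $n=1$ and $x_1=1/2$. If $\mu$ is $\eta r$-metered with $0<\eta\le1$, then*
$$
C\le\frac4{4-\eta^2}\,C_0.
$$

*Proof.* Assume $C_0<\infty$. Proposition 1 gives a schedule with $\tau_1,\tau_2\ge f/2$ and $\tau_1+\tau_2=D$. By (8),
$$
c=\frac D{4\tau_1\tau_2}\le\frac D{D^2-(D-f)^2}=\frac1{f_\rho}\,\frac{1+\xi}{(1+\xi)^2-\eta^2\xi^2}.
$$
Direct calculation shows that
$$
\frac{1+\xi}{(1+\xi)^2-\eta^2\xi^2}-\frac4{(4-\eta^2)(1+\xi)}=(\xi-1)\varphi(\xi),
$$
where
$$
\varphi(\xi)=\frac{\eta^2}{4-\eta^2}\Big(1+\frac{\xi^2}{1+3\xi}\big(2+(1-\eta^2)(1+\xi)\big)\Big)^{-1}.
$$
This function is positive and decreasing. Since $(1+\xi)f_\rho=D$, the theorem follows from (9). ∎

### 4.3 Multi-node line graph

Inequalities (6) and (7) already give $C\le2C_0$ on every line. Since Proposition 1(b) divides the float exactly, we can also apply the Hardy inequality on each edge. This improves the constant.

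**Theorem 3** (***Price of capacity***). *Let $\mu$ be $\eta r$-metered with $0<\eta\le1$. For any $n\ge1$ and any edge lengths, there is a schedule $\pi$ such that*
$$
\int c\,d\pi\le\frac{2(n+1)}{n+2}\,C_0
\qquad\text{and}\qquad
\int\max_\ell\frac{q_\ell}{\tau_\ell}\,d\pi\le\frac2{2-\eta}\,C_0. \tag{10}
$$

*Proof.* Take the schedule of Proposition 1(b) at rate $r$, and assume $C_0<\infty$.

*Peak speed.* The peak speed is at most $1/f$. By (8), $f=(1+(1-\eta)\xi)f_\rho$. Moreover,
$$
\frac1{1+(1-\eta)\xi}-\frac2{(2-\eta)(1+\xi)}=\frac{\eta\,(\xi-1)}{(2-\eta)(1+\xi)(1+(1-\eta)\xi)}.
$$
The second bound in (10) now follows from (9).

*Energy.* Let $m$ be the measure $\pi/f$. By (7), its total mass $M$ is at most $2C_0$. Write $\tau_\ell=q_\ell f(1+z_\ell)$, where $z_\ell\ge0$.

The timetable of edge $\ell$ is $r$-metered and has float $q_\ell f$. Its free-flow cost is at most $M/q_\ell<\infty$. Applied to this timetable, the second inequality of (7) gives
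$$
\int z_\ell\,dm\le M. \tag{11}
$$
Put $Y=\sum_\ell q_\ell z_\ell$ and $Z=\sum_\ell z_\ell$. Then $D=f(1+Y)$, so $\int(1+Y)^{-1}dm=C_0$. Also,
$$
fc=\sum_\ell\frac{q_\ell}{1+z_\ell}=1-\sum_\ell\frac{q_\ell z_\ell}{1+z_\ell}\le1-\frac Y{1+Z}.
$$
The arithmetic–geometric mean inequality, used twice, gives
$$
\frac Y{1+Z}+\frac{1+Z}{(N+1)^2}\ \ge\ \frac{2\sqrt Y}{N+1}\ \ge\ \frac4{N+1}\Big(1-\frac1{1+Y}\Big).
$$
By (11), $\int(1+Z)\,dm\le(N+1)M$. Integrating against $m$, we obtain
$$
\int c\,d\pi\le M+\frac M{N+1}-\frac{4(M-C_0)}{N+1}=\frac{(N-2)M+4C_0}{N+1}.
$$
Since $N\ge2$ and $M\le2C_0$, the right side is at most $2NC_0/(N+1)$. ∎

**Remark 1** (***No bound for individual particles***). The averaging in (10) is necessary. Take the trips $(x,x+\varepsilon)$ for $0\le x\le1-\varepsilon$ and the trips $(-y,1+y)$ for $0\le y\le2\varepsilon$, both with unit density. This timetable is $1$-metered. At a midpoint node of capacity one, the short trips leave room for mass only $\varepsilon$ during $[0,1]$. At least half of the long trips must therefore reach speed $1/(4\varepsilon)$, although their free-flow speed is at most one.

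## 5 General timetables: cost estimate and node aggregation

We now drop the assumption on the terminal rates. The results of Section 4 remain useful, because any schedule has bounded rates at the intermediate nodes.

### 5.1 Two-sided estimate

**Theorem 4** (***Cost estimate***). *Let $\mu$ be any timetable with $S_r\ge0$. If the smallest capacity $r$ occurs at two nodes at distance $\lambda>0$, then*
$$
\frac{\lambda^2}2\int\frac{d\mu}f\ \le\ C\ \le\ \int\frac{d\mu}f.
$$

*Proof.* The upper bound is (6). Given a schedule $\pi$ of finite cost, let $\mu'$ be the law of the crossing times $(s',t')$ at the two nodes. This timetable is $r$-metered. Denote its slack and float by $S'$ and $f'$.

Since $[s',t']\subset[s,t]$, we have $\mu'[a,b]\ge\mu[a,b]$ for every window. Hence, whenever $[a,b]\supset[s,t]$,
$$
f'(s',t')\le S'(a,b)\le S_r(a,b).
$$
Thus $f'(s',t')\le f(s,t)$. By Cauchy–Schwarz between the two nodes and by (7),
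$$
\int c\,d\pi\ge\lambda^2C_0(\mu')\ge\frac{\lambda^2}2\int\frac{d\mu'}{f'}\ge\frac{\lambda^2}2\int\frac{d\mu}f. \qquad ∎
$$

In particular, for equal capacities at equally spaced nodes, the ratio of the two bounds tends to $2$ as $n\to\infty$.

**Remark 2** (***One bottleneck versus two***). Let $r=1$, and let $\mu$ be a unit mass at $(0,1+\varepsilon)$, so that $f=\varepsilon$. With a single node, crossing uniformly on $[\varepsilon/2,1+\varepsilon/2]$ costs at most $\log(1+2/\varepsilon)$. With two nodes of capacity one, the cost is at least $\lambda^2/(2\varepsilon)$. The second bottleneck is therefore needed in Theorem 4.

### 5.2 Node aggregation

Call $h_\ell:=1/r_\ell$ the *headway* of $v_\ell$. At the terminals, choose any $h_0,h_N\ge0$ such that the departure and arrival rates are at most $1/h_0$ and $1/h_N$. The value zero imposes no condition and is always allowed.

**Lemma 4** (***Unequal terminal rates***). *If $h_\ell\le(1-x_\ell)h_0+x_\ell h_N$ for all $\ell$, then $C\le12\,C_0$.*

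*Proof.* By reversing time and rescaling mass, we may assume that $h_0\le h_N=1$.

*Case 1: $h_0\ge1/2$.* We show that $C\le6C_0$. Put
$$
H_\ell=(1-x_\ell)h_0+x_\ell,\qquad \tilde x_\ell=x_\ell/H_\ell.
$$
The numbers $\tilde x_\ell$ increase strictly from $0$ to $1$. For a large constant $K$, the pairs $(s/h_0,\,t+K)$ form a $1$-metered timetable. The mass overtaking such a trip is still $o:=\mu[s,t]$.

Apply Proposition 1(b) to this timetable, with lengths $\tilde x_\ell-\tilde x_{\ell-1}$. By (2) and (5), the resulting times can be written as
$$
u_\ell=(1-\tilde x_\ell)\frac s{h_0}+\tilde x_\ell(t+K-o)+W_\ell,\qquad 0=W_0\le\dots\le W_N=o.
$$
Define
$$
t_\ell:=H_\ell(u_\ell-K\tilde x_\ell)=(1-x_\ell)s+x_\ell(t-o)+H_\ell W_\ell.
$$
Then $t_0=s$ and $t_N=t$, and $t_\ell$ has rate at most $1/H_\ell\le r_\ell$. As $H_\ell W_\ell$ is nondecreasing in $\ell$, we have $\tau_\ell\ge q_\ell e$, where $e:=D-o=S_1(s,t)\ge0$. Hence $C\le\int d\mu/e$.

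To estimate this integral, suppose that $e\le\delta$ and $D>2\delta$. Since the arrival rate is at most one, $S_1(s,s+2\delta)\le\delta$, and so $\mu[s,s+2\delta]\ge\delta$. Since the departure rate is at most two,
$$
\delta\,\mu\{e\le\delta,\ D>2\delta\}\le2\int_{\mathbb R}\mu[x,x+2\delta]\,dx=2\int(2\delta-D)_+\,d\mu.
$$
Using $\int_0^\infty(2\delta-D)_+\delta^{-3}d\delta=2/D$, we conclude that
$$
\int\frac{d\mu}e=\int_0^\infty\mu\{e\le\delta\}\frac{d\delta}{\delta^2}\le\int_0^\infty\mu\{D\le2\delta\}\frac{d\delta}{\delta^2}+4C_0=6C_0.
$$

*Case 2: $h_0<1/2$.* If the half-trip $[s,(s+t)/2]$ lies in $[a,b]$, then $t\in[a,2b-a]$. Such trips have mass at most $2(b-a)$. Apply Proposition 1(a) to the half-trips at rate two. It provides delayed departures $s'\in[s,(s+t)/2]$ of rate at most two.

The timetable of the trips $(s',t)$ has free-flow cost at most $2C_0$, and Case 1 applies to it with $h_0=1/2$. Restoring the original departures only increases $\tau_1$. Thus $C\le12C_0$. ∎

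Consider the least concave function on $[0,1]$ lying above the points $(x_\ell,h_\ell)$, $0\le\ell\le N$. Call a node a *corner* if it is a terminal or if this function changes slope there. Let $\widehat C$ be the optimal cost when capacities are imposed only at the corners. Equivalently, each stretch of length $\lambda$ between consecutive corners is replaced by one edge of weight $\lambda^2$.

**Theorem 5** (***Node aggregation***). *For every timetable and all capacities,*
$$
\widehat C\le C\le12\,\widehat C.
$$
*If all capacities are equal and we take $h_0=h_N=0$, only $v_1$ and $v_n$ keep their capacities, and $C\le2\widehat C$.*

*Proof.* Removing constraints cannot increase the cost. Conversely, take a schedule of the reduced problem. Let $\mu'$ be the joint law of the times at two consecutive corners, at distance $\lambda$. The cost on this stretch is at least $\lambda^2C_0(\mu')$.

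The headways within the stretch lie on or below the chord joining its ends. By Lemma 4, $\mu'$ has a schedule that respects them and costs at most $12\lambda^2C_0(\mu')$. Glue these schedules to the joint law of the corner times [13, Chapter 1]. The result is a schedule for Problem 1.

For equal capacities, the two outer stretches are single edges. The middle stretch, if there is one, is $r$-metered, so Theorem 3 replaces Lemma 4. ∎

**Remark 3** (***Independent DA***). If only the two terminal marginals are prescribed, this aggregation is exact. Replace the corner times by their quantile functions $Q_\ell(\omega)$, with $\omega$ the cumulative mass. The cost does not increase, by optimality of the monotone coupling for convex costs [10, Theorem 2.9], applied to finite convex approximations of $1/\tau$ from below. The rate bound says that $Q_\ell(\omega)-h_\ell\omega$ is nondecreasing. Linear interpolation in $x$ between corners therefore satisfies all omitted bounds at no extra cost. If both terminal rates are at most $r$, we may take $h_0=h_N=1/r$, and no intermediate node is a corner.

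### 5.3 Multi-path networks

**Corollary 1** (***Static capacities suffice***). *Let each path $\mathbf p$ of a finite family have $n_{\mathbf p}$ intermediate nodes and length $L_{\mathbf p}=\sum_{e\in\mathbf p}\sqrt{w_e}$. Suppose that it carries a $\rho_{\mathbf p}$-metered timetable $\mu_{\mathbf p}$, and that $\sum_{\mathbf p\ni v}\rho_{\mathbf p}\le r_v$ at every node $v$. Then there is a joint schedule of cost at most*
$$
\sum_{\mathbf p}\frac{2(n_{\mathbf p}+1)}{n_{\mathbf p}+2}\,L_{\mathbf p}^2\,C_0(\mu_{\mathbf p}).
$$
*This is at most twice the free-flow cost on the same paths.*

*Proof.* Reserve the rate $\rho_{\mathbf p}$ for $\mathbf p$ at each of its nodes, and apply Theorem 3 path by path. A path with no intermediate node has its free-flow cost. ∎

## 6 Extremal examples

The lower bounds all come from the last-in-first-out timetable of the introduction. Let $\mu_\varepsilon$ be the image of the measure $\rho\,dy$ on $[\varepsilon,1]$ under $y\mapsto(-y,y)$, where $\rho=\eta r$. It is $\rho$-metered, and
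$$
C_0(\mu_\varepsilon)=\rho\Lambda/2,\qquad\Lambda:=\log(1/\varepsilon).
$$

**Proposition 3** (***Sharpness***). *Let $\pi_\varepsilon$ be any schedules for $\mu_\varepsilon$.*

*(a) If the line has a node of capacity $r$ at its midpoint, then*
$$
\liminf_{\varepsilon\to0}\frac{\int c\,d\pi_\varepsilon}{C_0(\mu_\varepsilon)}\ge\frac4{4-\eta^2},\qquad
\liminf_{\varepsilon\to0}\frac{\int\max_\ell(q_\ell/\tau_\ell)\,d\pi_\varepsilon}{C_0(\mu_\varepsilon)}\ge\frac2{2-\eta}.
$$

*(b) If $\eta=1$ and the line has nodes of capacity $r$ at $1/3$ and $2/3$, the first lower limit is at least $13/9$.*

*Proof.* Let $\mathbb P_\varepsilon$ be the law of $(\zeta_\ell)_\ell:=(t_\ell/y)_\ell$ under the probability measure $\pi_\varepsilon/(\rho\Lambda y)$. Let $\Phi$ denote either the cost or the peak speed. It is lower semicontinuous and homogeneous of degree $-1$, so the ratio in question equals $2\mathbb E_\varepsilon\Phi(\zeta)$. It suffices to bound $2\mathbb E\Phi(\zeta)$ for every weak limit $\mathbb P$.

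At a node of capacity $r$, for $0<\kappa<1$,
$$
\mathbb E_\varepsilon\frac{\mathbf 1_{\{\zeta_\ell\ge0\}}}{\max(\zeta_\ell,\kappa)}
\le\frac r{\rho\Lambda}\int_0^1\frac{du}{\max(u,\kappa\varepsilon)}
=\frac{1+\log(1/\kappa)+\Lambda}{\eta\Lambda}.
$$
The same holds with $-\zeta_\ell$ in place of $\zeta_\ell$. Let $\varepsilon\to0$ and then $\kappa\to0$. The sum of the two bounds shows that $\zeta_\ell\ne0$ almost surely, and the separate bounds give
$$
\mathbb E\frac{\mathbf 1_{\{\zeta_\ell>0\}}}{|\zeta_\ell|}\le\frac1\eta,\qquad
\mathbb E\frac{\mathbf 1_{\{\zeta_\ell<0\}}}{|\zeta_\ell|}\le\frac1\eta. \tag{12}
$$

(a) Let $\zeta$ be the coordinate of the midpoint node. By (12) and Jensen's inequality, $\mathbb E|\zeta|\ge\eta/2$. The two halves of the line take the times $1+\zeta$ and $1-\zeta$. Thus twice the cost is at least $1/(1-\zeta^2)$, and twice the peak speed is at least $1/(1-|\zeta|)$. Both functions are convex and increasing in $|\zeta|$, so Jensen's inequality gives the two bounds.

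(b) Write $\zeta_1\le\zeta_2$ for the coordinates of the two nodes. Then $2c\ge\frac29G$, where
$$
G=\frac1{1+\zeta_1}+\frac1{\zeta_2-\zeta_1}+\frac1{1-\zeta_2}.
$$
Set $p(z)=2/|z|$ for $z<0$ and $p(z)=1/z$ for $z>0$. By (12), $\mathbb E[p(\zeta_1)+p(-\zeta_2)]\le6$. We claim that
$$
G+p(\zeta_1)+p(-\zeta_2)\ge\tfrac{25}2. \tag{13}
$$
This gives $2\mathbb Ec\ge\frac29\cdot\frac{13}2=\frac{13}9$.

The left side of (13) is invariant under $(\zeta_1,\zeta_2)\mapsto(-\zeta_2,-\zeta_1)$. On the region $\zeta_1<0<\zeta_2$ it is convex, so there we may take $\zeta_2=-\zeta_1=b$. It then equals $\frac2{1-b}+\frac9{2b}\ge\frac{25}2$.

By symmetry, the only remaining case is $\zeta_1=-\alpha$ and $\zeta_2=-\beta$, with $0<\beta<\alpha<1$. The left side of (13) is then
$$
\frac1{1-\alpha}+\frac1{\alpha-\beta}+\frac1\beta+\frac2\alpha+\frac1{1+\beta}.
$$
If $\beta\le\frac12$, this is at least
$$
\frac1{1-\alpha}+\frac6\alpha+\frac23\ge(1+\sqrt6)^2+\frac23>\frac{25}2.
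$$
If $\beta>\frac12$, it is at least
$$
\frac4{1-\beta}+\frac1\beta+2+\frac12\ge\frac{25}2. \qquad ∎
$$

For $\eta=1$ and one node at the midpoint, the value $4/3$ is reached by a simple rule. Half of the trips $(-y,y)$ cross at time $-y/2$, and the other half cross at time $y/2$.

## 7 Conclusion

Nodes that can carry the terminal rates of a timetable never double its minimal kinetic energy, whatever their number and position. The float explains this bound. It can be divided exactly among the edges, and its reciprocal is on average at most twice the free-flow speed. For general timetables, the same construction yields the existence threshold, an explicit cost estimate, and a node aggregation with a uniform error bound.

We have found the best energy constant for one node and the best peak-speed constant over all lines. We have not found the best energy constant for $n\ge2$. It lies between $13/9$ and $2(n+1)/(n+2)$, so for two nodes it is between $13/9$ and $3/2$. The constant $12$ in Theorem 5 has not been optimized, and time-varying capacities are not covered.
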